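\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}_{(a,b)}}
\newcommand{\Ltwo}{\mathcal{L}_2}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\eps}{\epsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
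\newcommand{\bv}{\mathbf{v}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Sw}{S_{\w}}
\newcommand{\htw}{\widehat{\w}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{Robustly Learning Single-Index Models via Sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zarifis, Wang, Diakonikolas, and Diakonikolas proved that single-index models with an unknown $(a,b)$-unbounded link can be learned properly, in polynomial time, to squared error $O(\opt)+\eps$ under well-behaved distributions and arbitrary labels. We give a short proof of their theorem using a simpler algorithm. Instead of fitting a link at every step, we sort the observed labels along the current direction and use the sorted labels as predictions. Sorting is nonexpansive, which controls the label noise, and it ignores the length of the weight vector, which removes the search over scales. The proof also reduces the sample size from $\widetilde O(d/\eps^2)$ to $\widetilde O(d/\eps)$ and improves the approximation ratio by a factor of $(b/a)^2$.
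\end{abstract}

\section{Introduction}

A single-index model (SIM) is a function $\x\mapsto u(\w\cdot\x)$ on $\R^d$, specified by a weight vector $\w$ and a univariate link, or activation, $u$. The learner knows neither. For monotone Lipschitz links and labels that are clean or have zero-mean noise, the Isotron and its variants \cite{KS09,KKKS11} learn such models by alternating between a regression for $u$ and a gradient step for $\w$. We consider the agnostic setting, where the labels are arbitrary. For a distribution $\D$ on $\R^d\times\R$, write $\Ltwo(\w;u)=\E_{(\x,y)\sim\D}[(u(\w\cdot\x)-y)^2]$.

\begin{problem}[Robust SIM Learning]\label{prob}
Let $\mathcal F$ be a class of links, let $W,\eps>0$, and put $\opt=\min\{\Ltwo(\w;u):\|\w\|_2\le W,\ u\in\mathcal F\}$. From i.i.d.\ samples of $\D$, find $\hat u\in\mathcal F$ and $\htw$ with $\|\htw\|_2\le W$ and $\Ltwo(\htw;\hat u)\le C\,\opt+\eps$, where $C$ does not depend on $d$, $W$, or $\eps$.
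\end{problem}

Hardness results indicate that an efficient solution needs assumptions on the marginal $\D_\x$ \cite{DKMR22}. Under such assumptions, the case of a known link was treated in \cite{DGKKS20,DKTZ22,WZDD23}. For an unknown link, \cite{GGKS23} obtained error $O(W\sqrt{\opt})+\eps$ assuming bounded second moments and bounded labels. The first constant-factor learner is due to Zarifis, Wang, Diakonikolas, and Diakonikolas \cite{ZWDD24}, through a long analysis of the alternating scheme.

We know of no other proof of their theorem. The later agnostic analysis of the Isotron in \cite{HTY24} concerns omniprediction and does not give this squared-loss guarantee. The learner of \cite{WZDD25} handles many more monotone links, but requires Gaussian marginals and uses a number of samples quadratic in $d$. This paper shows that the theorem of \cite{ZWDD24} has a short proof once the alternation is dropped.

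\subsection{Overview of Results}

Our assumptions are those of \cite{ZWDD24}.

\paragraph{Distributional Assumptions}
Low-dimensional marginals must have mass near the origin and light tails.

\begin{definition}[Well-Behaved Distributions \cite{DKTZ20}]\label{def:dist}
A distribution $\D_\x$ on $\R^d$ is $(L,R)$-well-behaved if its projection on each subspace $V$ of dimension one or two has a density $\gamma_V$ such that $\gamma_V(\x)\ge L$ when $\|\x\|_\infty\le R$, and $\gamma_V(\x)\le L^{-1}e^{-L\|\x\|_2}$ everywhere on $V$.
\end{definition}

We use the lower bound only for $\|\x\|_2\le R$. Isotropic log-concave distributions qualify, with $L$ and $R$ absolute constants. Throughout, we keep the normalizations $L,R\le1$ and $\E[\x\x^\top]\preceq\mathbf I$ of \cite{ZWDD24}.

\paragraph{Unbounded Activations}
The link may be flat on the negative half-line, as the ReLU is, but must grow on the positive one.

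\begin{definition}[Unbounded Activations \cite{DKTZ22}]\label{def:link}
For $0<a\le b$, the class $\U$ consists of the non-decreasing $b$-Lipschitz functions $u:\R\to\R$ with $u(0)=0$ and $u(t)-u(s)\ge a(t-s)$ whenever $t\ge s\ge0$.
\end{definition}

\begin{theorem}[Main Result, Informal]
Let $\D_\x$ be $(L,R)$-well-behaved and $\mathcal F=\U$, with $L,R,a,b$ constants. Then Problem~\ref{prob} can be solved with high probability, in polynomial time, from $\widetilde O(d+dW^2/\eps)$ samples.
\end{theorem}

The precise statement is Theorem~\ref{thm:main}, together with Remark~\ref{rem:hp}. The table compares it with the detailed form of the original result, in the regime $a,\eps\le1\le b,W$. Here $\mu=\Theta(a^2LR^4/b)$ and $\kappa=\Theta(aLR^4)$, so $\kappa\gtrsim\mu$. Both theorems give a proper hypothesis with probability at least $2/3$.

\begin{center}
\renewcommand{\arraystretch}{1.3}
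\begin{tabular}{lll}
\toprule
 & \cite[Theorem D.1]{ZWDD24} & Theorem~\ref{thm:main}\\
\midrule
Approximation ratio & $O\big(b^4/(a^4L^2R^8)\big)$ & $O\big(b^2/(a^2L^2R^8)\big)$\\
Samples & $\widetilde O\big(dW^{13/2}b^{28}/(L^4\mu^{22}\eps^2)\big)$ & $\widetilde O\big(dW^2b^2/(L^2R^2\eps)\big)$\\
Iterations & $\widetilde O\big(Wb^{11}/(\mu^{10}\sqrt\eps)\big)$ & $O\big(Wb^3/(\kappa^2\sqrt\eps)\big)$\\
Link regressions & one per iteration & one in total\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Technical Overview}

Suppose first that the labels are clean. If $\w$ points in the target direction, then listing the examples by increasing $\w\cdot\x_i$ also lists their labels in non-decreasing order. This suggests a prediction rule for any $\w$: give the $k$th smallest label to the example with the $k$th smallest value of $\w\cdot\x_i$. Call the resulting vector $\Sw\y$. We move $\w$ on the unit sphere against
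\begin{equation}\label{eq:g}
\g(\w)=\frac1m\sum_{i=1}^m\big((\Sw\y)_i-y_i\big)\,\x_i^{\perp_\w},
\end{equation}
where $\x^{\perp_\w}=\x-(\w\cdot\x)\w$.

Two properties make this update easy to analyze. First, sorting does not increase Euclidean distances. Hence the noise moves $\g(\w)$ by only $O(\sqrt{\opt})$, for all $\w$ at once, and it suffices to understand clean labels. Second, sorting preserves the number of labels above each threshold. For clean labels, this lets us bound the progress of a step below by an integral over thresholds of sums of \emph{nonnegative} terms. We may then discard every example outside two small rectangles. After the direction has converged, one convex quadratic program finds the link and the scale together.

\paragraph{Technical Comparison to \cite{ZWDD24}}
We keep the plan of that paper: show that the update correlates with the error in direction (\emph{alignment sharpness}), and deduce contraction on a sphere. Our two rectangles are also a variant of the two strips in their misalignment lemma. The savings come from the new update. A fitted link must be compared with its noiseless and population counterparts, which in \cite{ZWDD24} involves four regression problems, an empirical inverse of the target link, a KKT analysis, generalization bounds for Lipschitz isotonic regression, and concentration of gradients. Their algorithm also needs a separate initialization run, a grid over $\|\w^*\|_2$, and a final test among candidates. None of these appears here. We use one sample and one run. Our only non-elementary inputs are the Vapnik--Chervonenkis and matrix Chernoff inequalities, applied to the unlabeled points.

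\paragraph{Related Ideas}
Estimating an index from ranks, without estimating the link, is classical in econometrics \cite{Han87,CS98}. In the agnostic Gaussian setting, \cite{WZDD25} also finds the direction without fitting the link, by a spectral method. The nonexpansiveness of sorting is well known and underlies the estimators of \cite{CFG09}. The vector \eqref{eq:g} is the tangential part of a subgradient of the convex function
\[
\w\mapsto\max_\pi\frac1m\sum_i(y_{\pi(i)}-y_i)\,\w\cdot\x_i,
\]
where $\pi$ ranges over permutations. This is a one-dimensional Monge gap \cite{UC23}; see \cite{Pey25} for its use as a monotonicity penalty, and \cite{AKG12,AG15} for other objectives that optimize over the link. What we add is the sharpness of \eqref{eq:g} under adversarial labels, and the resulting proof.

\section{Preliminaries}

\paragraph{Basic Notation}
The symbols $O(\cdot)$ and $\lesssim$ hide absolute constants, and $\widetilde O(\cdot)$ also hides logarithmic factors. Logarithms are natural. Fix an optimal pair $(\w^*,u^*)$ and write
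\[
\w^*=\lambda\bv^*,\qquad \|\bv^*\|_2=1,\qquad \lambda\in[0,W],\qquad f(t)=u^*(\lambda t).
\]
Thus $f(0)=0$, and $f$ is non-decreasing and $b\lambda$-Lipschitz, with $f'\ge a\lambda$ almost everywhere on $[0,\infty)$. We set $\kappa=aLR^4/2^{13}$, so $\kappa\le b$.

\paragraph{Sample Notation}
Let $(\x_i,y_i)_{i=1}^m$ be the sample, $\X$ the matrix with rows $\x_i$, and $\y$ the vector of labels. On $\R^m$ we use the inner product $\ip{\bp}{\bq}=\frac1m\sum_ip_iq_i$ and its norm $\|\cdot\|_m$. Univariate functions act on vectors entrywise. The true scores, the clean labels, and the noise level are
\[
\z=\X\bv^*,\qquad \y^*=f(\z),\qquad \nu=\|\y-\y^*\|_m .
\]
Note that $\E[\nu^2]=\opt$. For $A\subseteq\R^d$, let $P(A)$ be its probability under $\D_\x$ and $P_m(A)$ the fraction of the $\x_i$ that lie in it. We always assume $m\ge\max\{100,\,32dL^{-2}\log^3m\}$, and we put
\[
\alpha=\frac{20d\log m}{m},\qquad \xi=\frac{128\alpha}{LR^2},\qquad M=\frac{4\log m}{L}.
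\]

\begin{lemma}[Good Samples]\label{lem:good}
With probability at least $1-3/m$, the sample is \emph{good}, meaning that
\begin{align}
P_m(A)&\ge P(A)/2-\alpha&&\text{for every intersection $A$ of two open or closed halfspaces},\tag{G1}\label{G1}\\
\|\X\bv\|_m&\le2\|\bv\|_2&&\text{for every }\bv\in\R^d.\tag{G2}\label{G2}
\end{align}
\end{lemma}

Halfspaces need not pass through the origin. This standard lemma is verified in Appendix~\ref{app}. On a good sample our analysis is deterministic, so the data can be reused at every step.

\paragraph{Organization}
Section~\ref{sec:sharp} proves that the update is sharp. Section~\ref{sec:alg} states the learner and derives its guarantee.

\section{Main Structural Result: Alignment Sharpness of Sorted Residuals}\label{sec:sharp}

For a unit vector $\w$, order the indices by increasing $\w\cdot\x_i$, breaking ties by index. For $\bp\in\R^m$, let $\Sw\bp$ be the vector obtained by permuting the entries of $\bp$ so that they are non-decreasing along this order. Define $\g(\w)$ by \eqref{eq:g}.

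\begin{proposition}[Alignment Sharpness]\label{prop:sharp}
On a good sample, let $\w$ be any unit vector with $\w\cdot\bv^*\ge0$, and let $\delta=\|\w-\bv^*\|_2$. Then
\[
\g(\w)\cdot(\w-\bv^*)\ge\kappa\lambda\,\delta(\delta-\xi)-4\nu\delta
\qquad\text{and}\qquad
\|\g(\w)\|_2\le8b\lambda\delta+4\nu .
\]
\end{proposition}

We first record the basic properties of sorting, then treat clean labels, and finally add the noise.

\subsection{Stability of Sorting}

\begin{fact}\label{fact:sort}
For all $\bp,\bq\in\R^m$:
\begin{enumerate}
\item[(i)] $\ip{\Sw\bp}{\Sw\bq}\ge\ip{\bp}{\bq}$;
\item[(ii)] $\|\Sw\bp-\Sw\bq\|_m\le\|\bp-\bq\|_m$;
\item[(iii)] $\Sw(\X\w)=\X\w$ and $\Sw f(\bp)=f(\Sw\bp)$.
\end{enumerate}
\end{fact}

\begin{proof}
Part (i) is the rearrangement inequality \cite[Theorem 368]{HLP52}. Part (ii) follows by expanding the squares, since $\Sw$ preserves norms. Part (iii) holds because $\X\w$ is already in order and $f$ is non-decreasing.
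\end{proof}

\subsection{Clean Labels and Misalignment}

\begin{lemma}[Clean Residuals Detect Misalignment]\label{lem:clean}
Under the assumptions of Proposition~\ref{prop:sharp},
\[
\ip{\y^*-\Sw\y^*}{\z}\ge\kappa\lambda\,\delta(\delta-\xi).
\]
\end{lemma}

\begin{proof}
Let $\tilde\z=\Sw\z$, so that $\Sw\y^*=f(\tilde\z)$, and let $\chi_i(r)=\ind\{z_i>r\}-\ind\{\tilde z_i>r\}$. Then $f(z_i)-f(\tilde z_i)=\int_\R f'(r)\chi_i(r)\,dr$. Also $\sum_i\chi_i(r)=0$ for each $r$, because $\tilde\z$ is a permutation of $\z$. Therefore
\begin{equation}\label{eq:layers}
\ip{\y^*-\Sw\y^*}{\z}=\int_\R f'(r)D(r)\,dr,
\qquad\text{where}\quad D(r)=\frac1m\sum_{i=1}^m\chi_i(r)(z_i-r).
\end{equation}
The $i$th term of the sum is $|z_i-r|$ if $\chi_i(r)\neq0$, and is zero otherwise. In particular $D\ge0$, which settles the case $\delta=0$.

Let $\delta>0$, put $\tau=\delta R/16$, and fix $r\in[0,R/4]$. Consider the two wedges
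\begin{align*}
A_+&=\{\x:\ \bv^*\cdot\x\ge r+\tau,\ \ \w\cdot\x<r\,\w\cdot\bv^*\},\\
A_-&=\{\x:\ \bv^*\cdot\x\le r-\tau,\ \ \w\cdot\x>r\,\w\cdot\bv^*\}.
\end{align*}
The order defined by $\w$ puts every point of $A_+$ before every point of $A_-$. So either $\tilde z_i\le r$ for all $\x_i\in A_+$, or $\tilde z_i>r$ for all $\x_i\in A_-$. In either case $\chi_i(r)\ne0$ throughout one of the wedges, and hence
\begin{equation}\label{eq:wedge}
D(r)\ge\tau\min\{P_m(A_+),P_m(A_-)\}.
\end{equation}

To bound these masses, write $\bv^*=\w\cos\theta+\bn\sin\theta$, with $\bn\perp\w$ a unit vector and $\theta\in(0,\pi/2]$. Then $\sin\theta=\delta\cos(\theta/2)\ge\delta/2$. Membership in $A_\pm$ depends only on the projection to the plane spanned by $\w$ and $\bn$. In this plane $A_\pm$ contains the rectangle
\[
\{r\bv^*\pm(t\bn-s\w):\ 0<s<\tau,\ R/4<t<R/2\},
\]
because $\w\cdot(t\bn-s\w)<0$ and $\bv^*\cdot(t\bn-s\w)\ge\delta R/8-\tau=\tau$. The rectangle has area $\delta R^2/64$ and lies within distance $R/4+R/2+\tau<R$ of the origin. Thus $P(A_\pm)\ge L\delta R^2/64$, and \eqref{G1} gives $P_m(A_\pm)\ge LR^2(\delta-\xi)/128$. Since $f'D\ge0$ on $\R$ and $f'\ge a\lambda$ on $[0,R/4]$, \eqref{eq:layers} and \eqref{eq:wedge} yield
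\[
\ip{\y^*-\Sw\y^*}{\z}\ge a\lambda\cdot\frac R4\cdot\frac{\delta R}{16}\cdot\frac{LR^2(\delta-\xi)}{128}=\kappa\lambda\,\delta(\delta-\xi).\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}

\begin{proof}
Let $\be=\Sw\y-\y$ and $\be^*=\Sw\y^*-\y^*$. By Fact~\ref{fact:sort}(ii), $\|\be-\be^*\|_m\le2\nu$. The vector $\bv=(\w-\bv^*)^{\perp_\w}=(\w\cdot\bv^*)\w-\bv^*$ has norm at most $\delta$, so $\|\X\bv\|_m\le2\delta$ by \eqref{G2}. By Cauchy--Schwarz,
\[
\g(\w)\cdot(\w-\bv^*)=\ip{\be}{\X\bv}\ge\ip{\be^*}{\X\bv}-4\nu\delta
=(\w\cdot\bv^*)\ip{\be^*}{\X\w}-\ip{\be^*}{\z}-4\nu\delta .
\]
Here $\ip{\be^*}{\X\w}\ge0$ by Fact~\ref{fact:sort}(i) and (iii), and $-\ip{\be^*}{\z}\ge\kappa\lambda\delta(\delta-\xi)$ by Lemma~\ref{lem:clean}. This proves the first inequality.

For the second, let $\bp=f(\X\w)$. Since $f$ is $b\lambda$-Lipschitz, \eqref{G2} gives
\begin{equation}\label{eq:compare}
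\|f(\X\w)-\y\|_m\le2b\lambda\|\w-\bv^*\|_2+\nu,
\end{equation}
a bound that holds for every $\w$. As $\Sw\bp=\bp$, we have $\|\be\|_m\le\|\Sw\y-\Sw\bp\|_m+\|\bp-\y\|_m\le2\|\bp-\y\|_m$. Finally, $\|\g(\w)\|_2\le\|\frac1m\X^\top\be\|_2\le2\|\be\|_m$ by \eqref{G2}.
\end{proof}

\section{Robust SIM Learning via Sorting}\label{sec:alg}

Algorithm~\ref{alg} is the entire learner.

\begin{algorithm}[ht]
\caption{Sort, Step, and Fit Once}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} samples $(\x_i,y_i)_{i=1}^m$; parameters $a,b,W,T$; step size $\eta=\kappa/(256b^2W)$.
\STATE Let $\w^0$ be the unit vector along $\sum_iy_i\x_i$ (any unit vector if the sum is zero).
\FOR{$t=0$ \textbf{to} $T-1$}
\STATE $\w^{t+1}=\big(\w^t-\eta\g(\w^t)\big)/\|\w^t-\eta\g(\w^t)\|_2$, with $\g$ as in \eqref{eq:g}.
\ENDFOR
\STATE Choose $(\hat u,\hat\beta)\in\U\times[0,W]$ to minimize $\frac1m\sum_i\big(\hat u(\hat\beta\,\w^T\cdot\x_i)-y_i\big)^2$.
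\STATE \textbf{Return:} $\hat u$ and $\htw=\hat\beta\w^T$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main Result]\label{thm:main}
Let $\D_\x$ be $(L,R)$-well-behaved, let $\mathcal F=\U$, and let $W,\eps>0$. For a sufficiently large absolute constant $C_0$, suppose that $m\ge100$,
\begin{equation}\label{eq:params}
\frac{m}{\log^3m}\ge\frac{C_0\,d}{L^2R^2}\Big(1+\frac{b^2W^2}{\eps}\Big),
\qquad\text{and}\qquad
T\ge\frac{C_0\,b^3W}{\kappa^2\sqrt\eps}.
\end{equation}
Then Algorithm~\ref{alg} returns $\hat u\in\U$ and $\htw$ with $\|\htw\|_2\le W$ such that, with probability at least $2/3$,
\[
\Ltwo(\htw;\hat u)\le O\Big(\frac{b^2}{a^2L^2R^8}\Big)\opt+\eps .
\]
It uses $O(T(md+m\log m))$ arithmetic operations and solves one convex quadratic program of size $O(m)$.
\end{theorem}

We analyze the three stages in turn.

\subsection{Initialization}

We only need to start in the correct hemisphere.

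\begin{lemma}[Initialization]\label{lem:init}
On a good sample, if $\xi\le1$ and $2\nu<\kappa\lambda$, then $\w^0\cdot\bv^*>0$.
\end{lemma}

\begin{proof}
The halfspace $A=\{\x:\bv^*\cdot\x\ge R/2\}$ has $P(A)\ge LR/2\ge LR^2/2$, so $P_m(A)\ge LR^2/8$ by \eqref{G1} and $\xi\le1$. We have $tf(t)\ge0$ for all $t$, and $tf(t)\ge a\lambda R^2/4$ for $t\ge R/2$. Hence $\ip{\y^*}{\z}\ge a\lambda LR^4/32\ge\kappa\lambda$. As $\|\z\|_m\le2$, it follows that $\frac1m\sum_iy_i\x_i\cdot\bv^*=\ip{\y}{\z}\ge\kappa\lambda-2\nu>0$.
\end{proof}

\subsection{Optimization}

\begin{lemma}[Convergence of the Direction]\label{lem:conv}
On a good sample,
\[
\Delta:=\lambda\|\w^T-\bv^*\|_2\le\frac{16\nu}{\kappa}+4W\xi+\frac{2^{10}b^2W}{\kappa^2T}.
\]
\end{lemma}

\begin{proof}
We may assume $\lambda>0$. Put
\[
\delta_t=\|\w^t-\bv^*\|_2,\qquad \rho=\xi+\frac{4\nu}{\kappa\lambda},\qquad q=\frac{\eta\kappa\lambda}{2}=\frac{\kappa^2\lambda}{2^9b^2W}\in(0,1).
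\]
It suffices to show that $\delta_T\le4\rho+2/(qT)$. This is trivial if $\rho>1/2$, so let $\rho\le1/2$. Then Lemma~\ref{lem:init} gives $\delta_0^2\le2$.

Suppose that $\delta_t^2\le2$, that is, $\w^t\cdot\bv^*\ge0$. Proposition~\ref{prop:sharp} shows that $\g=\g(\w^t)$ satisfies
\[
2\g\cdot(\w^t-\bv^*)\ge2\kappa\lambda\delta_t(\delta_t-\rho)\ge\kappa\lambda(\delta_t^2-\rho^2),
\qquad
\|\g\|_2^2\le\big(8b\lambda(\delta_t+\rho)\big)^2\le128b^2\lambda^2(\delta_t^2+\rho^2).
\]
Since $\g\perp\w^t$, the vector $\w^t-\eta\g$ has norm at least $1$. Normalizing it is therefore a projection onto the unit ball, which does not increase its distance to $\bv^*$. Also $128\eta^2b^2\lambda^2\le q$, because $\lambda\le W$. Hence
\[
\delta_{t+1}^2\le\|\w^t-\eta\g-\bv^*\|_2^2\le\delta_t^2-2q(\delta_t^2-\rho^2)+q(\delta_t^2+\rho^2)=(1-q)\delta_t^2+3q\rho^2 .
\]
As $3\rho^2\le2$, we again have $\delta_{t+1}^2\le2$, so the recursion holds at every step. Thus $\delta_T^2\le2e^{-qT}+3\rho^2$, and the claim follows from $e^{-qT/2}\le1/(qT)$.
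\end{proof}

\subsection{Fitting the Activation}

The final minimization in Algorithm~\ref{alg} is convex in the variables $\beta$ and $h(t)=u(\beta t)$. Indeed, let $s_0<\dots<s_k$ be the distinct numbers among $0$ and the $\w^T\cdot\x_i$. The objective is a convex quadratic in the values $h_j=h(s_j)$, and the constraints are linear:
\[
0\le\beta\le W,\qquad h_j=0\ \text{ if }s_j=0,\qquad
a\beta\,\ind\{s_j\ge0\}\le\frac{h_{j+1}-h_j}{s_{j+1}-s_j}\le b\beta\quad(0\le j<k).
\]
Every $(u,\beta)\in\U\times[0,W]$ gives a feasible point. Conversely, given a feasible point, interpolate linearly and extend with slope $a\beta$ to obtain $h$. Then $u(t)=h(t/\beta)$ belongs to $\U$; if $\beta=0$, then $h=0$ and we take $u(t)=at$. Convex quadratic programs are solvable in polynomial time \cite{KTK79}.

Since a constant-factor loss is affordable, the following comparison is enough to pass from the sample to the population.

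\begin{lemma}[From Sample to Population]\label{lem:gen}
On a good sample, for every unit vector $\w$ and every $K$-Lipschitz $\phi:\R\to\R$ with $\phi(0)=0$,
\[
\E_{\x\sim\D_\x}[\phi(\w\cdot\x)^2]\le8\|\phi(\X\w)\|_m^2+21\alpha K^2M^2 .
\]
\end{lemma}

\begin{proof}
Write $Z=\w\cdot\x$. For $0<s\le KM$, partition $[-M,M]$ into at most $5KM/s$ intervals of length at most $s/(2K)$. If $|\phi|>s$ somewhere on such an interval, then $2|\phi|>s$ on all of it. Applying \eqref{G1} to the corresponding slabs and summing, we get
\[
P\big(|\phi(Z)|>s,\ |Z|\le M\big)\le2P_m\big(2|\phi(Z)|>s\big)+10\alpha KM/s .
\]
Multiply by $2s$ and integrate over $(0,KM]$. Since $|\phi|\le KM$ on $[-M,M]$, this gives
\[
\E[\phi(Z)^2\ind\{|Z|\le M\}]\le8\|\phi(\X\w)\|_m^2+20\alpha K^2M^2 .
\]
By Definition~\ref{def:dist}, the event $|Z|>M$ contributes at most
\[
\frac{2K^2}{L}\int_M^\infty t^2e^{-Lt}\,dt\le\frac{10K^2M^2}{L^2m^4}\le\alpha K^2M^2,
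\]
where we used $M\ge1/L$ and $m\ge1/L^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose the sample is good. Write $\w=\w^T$ and $h(t)=\hat u(\hat\beta t)$. The pair $(u^*,\lambda)$ is feasible in the final minimization, so \eqref{eq:compare} gives
\[
\|h(\X\w)-\y\|_m\le\|f(\X\w)-\y\|_m\le2b\Delta+\nu .
\]
Hence $\phi=h-f$ satisfies $\|\phi(\X\w)\|_m\le4b\Delta+2\nu$. It vanishes at $0$, and it is $bW$-Lipschitz, being a difference of two non-decreasing $bW$-Lipschitz functions. Now decompose
\[
\hat u(\htw\cdot\x)-y=\phi(\w\cdot\x)+\big(f(\w\cdot\x)-f(\bv^*\cdot\x)\big)+\big(f(\bv^*\cdot\x)-y\big).
\]
Under $\D$, the second term has second moment at most $b^2\Delta^2$, and the third has second moment $\opt$. Applying Lemma~\ref{lem:gen} to the first term and Lemma~\ref{lem:conv} to $\Delta$, we obtain
\begin{equation}\label{eq:final}
\Ltwo(\htw;\hat u)\lesssim\opt+\frac{b^2}{\kappa^2}\,\nu^2+b^2W^2(\xi^2+\alpha M^2)+\frac{b^6W^2}{\kappa^4T^2}.
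\end{equation}
By \eqref{eq:params}, both $\xi$ and $\alpha M^2$ are $O(1/C_0)\cdot\min\{1,\eps/(bW)^2\}$. So for large $C_0$ the last two terms of \eqref{eq:final} contribute at most $\eps$. By Lemma~\ref{lem:good} and Markov's inequality, with probability at least $1-3/m-1/10>2/3$ the sample is good and $\nu^2\le10\,\opt$. This proves the error bound. Each iteration consists of two matrix-vector products and sorting, which gives the operation count.
\end{proof}

\section{Conclusion}

Sorted labels can stand in for the unknown link while the direction is being learned. This reduces the theorem of \cite{ZWDD24} to the rearrangement inequality and an estimate in the plane. The assumption $a>0$ enters through the lower bound on $f'$ in Lemmas~\ref{lem:clean} and~\ref{lem:init}, and our approximation ratio still grows with $b/a$. We do not know whether a sorting-based method can remove this dependence for well-behaved distributions, as \cite{WZDD25} does by other means for the Gaussian.

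\appendix
\section*{Appendix}

\section{Uniform Convergence}\label{app}

We use two standard inequalities.

\begin{fact}[Relative Vapnik--Chervonenkis Inequality \cite{AS93}]\label{fact:vc}
Suppose that a class $\mathcal A$ of sets picks out at most $N$ subsets of any $2m$ points. For $t>0$, with probability at least $1-4Ne^{-mt^2/4}$, every $A\in\mathcal A$ satisfies $P(A)-P_m(A)\le t\sqrt{P(A)}$.
\end{fact}

\begin{fact}[Matrix Chernoff Inequality {\cite[Theorem 1.1]{Tro12}}]\label{fact:chernoff}
Let $\mathbf Y_i$ be independent positive semidefinite $k\times k$ matrices with $\|\mathbf Y_i\|_{\mathrm{op}}\le B$ and $\|\sum_i\E\mathbf Y_i\|_{\mathrm{op}}\le\sigma$. Then
\[
\pr\Big[\big\|\textstyle\sum_i\mathbf Y_i\big\|_{\mathrm{op}}\ge4\sigma\Big]\le k(e/4)^{4\sigma/B}\le ke^{-\sigma/B}.
\]
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
Halfspaces have VC dimension $d+1$. By Sauer's lemma, intersections of two halfspaces pick out at most $(2m+1)^{2d+2}\le m^{8d}$ subsets of $2m$ points. Apply Fact~\ref{fact:vc} with $t^2=2\alpha$, and note that $\sqrt{2\alpha P(A)}\le P(A)/2+\alpha$. It follows that \eqref{G1} fails with probability at most $4m^{8d}m^{-10d}\le1/m$.

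For each unit vector $\bv$, Definition~\ref{def:dist} gives
\begin{equation}\label{eq:tail}
\pr[|\bv\cdot\x|>M]\le2L^{-2}e^{-LM}=2L^{-2}m^{-4}\le1/(dm^2).
\end{equation}
So, except with probability $1/m$, all the $\x_i$ satisfy $\|\x_i\|_\infty\le M$. Apply Fact~\ref{fact:chernoff} to $\mathbf Y_i=\x_i\x_i^\top\ind\{\|\x_i\|_\infty\le M\}$, with $B=dM^2$ and $\sigma=m$. Our standing assumption on $m$ gives $\sigma/B\ge2\log m$, so $\sum_i\mathbf Y_i\preceq4m\mathbf I$ except with probability $d/m^2\le1/m$. These two events imply \eqref{G2}.
\end{proof}

\begin{remark}[High Probability]\label{rem:hp}
The constant failure probability in Theorem~\ref{thm:main} comes only from Markov's inequality. It can be removed by truncating the labels, as in \cite{WZDD23}. Let $c$ be the projection of $\R$ onto $[-bWM,bWM]$, and run Algorithm~\ref{alg} on the labels $c(y_i)$. The proof of \eqref{eq:final} applies to any vector of input labels, so \eqref{eq:final} now holds with $\nu=\|c(\y)-\y^*\|_m$.

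By \eqref{eq:tail}, $\y^*=c(\y^*)$ except with probability $1/m$. The variables $(c(y_i)-c(y_i^*))^2$ are independent, are at most $B=4b^2W^2M^2$, and have mean at most $\opt$. Apply Fact~\ref{fact:chernoff} with $k=1$ and $\sigma=m\,\opt+B\log m$. Except with a further probability $1/m$, it gives $\nu^2\le4\,\opt+b^2W^2\alpha M^2$. Therefore, if $\eps$ is replaced by $\eps\kappa^2/b^2$ in the condition on $m$, the conclusion of Theorem~\ref{thm:main} holds with probability at least $1-5/m$.
\end{remark}

\end{document}
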